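# THE EXACT CONDITION FOR ITERATED LOCAL MINIMIZATION IN NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

A nonconvex program in the variables $(x,y)$ can be treated by following a branch of local minima in $x$ and then minimizing the resulting value locally in $y$. Jongen, Möbert and Tammer proved that this yields a local minimum of the whole program if the solution of the subproblem is strongly stable and satisfies the Mangasarian-Fromovitz condition. We determine exactly which local minima of a $C^2$ subproblem guarantee this conclusion for every program containing that subproblem. The answer is a second-order condition on Fritz John multipliers, with no constraint qualification. Whenever it fails, there is a one-parameter counterexample as smooth as the subproblem, analytic data included. A second condition carries quadratic growth over to the whole program, and it is exact under linear independence. Finally, for $C^2$ programs with inequality constraints only, continuity of the branch suffices after almost every perturbation of a simple finite-dimensional type.

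*Key words.* Iterated minimization, decomposition, strong stability, Fritz John multipliers, quadratic growth.

## 1. Introduction

Consider the program

$$\min\{f(x,y)\mid (x,y)\in M\},\qquad M=\{(x,y)\in\mathbb R^n\times\mathbb R^p\mid y\in N_0,\ x\in M(y)\},\tag{P}$$

where

$$M(y)=\{x\mid h_i(x,y)=0,\ i\in I,\quad g_j(x,y)\le0,\ j\in J\}.$$

The sets $I,J$ are finite, and $N_0$ is given by finitely many equations and inequalities in $y$ alone. All data are at least $C^2$. The first phase of a decomposition method solves

$$\min_x\{f(x,y)\mid x\in M(y)\},\tag{$P_y$}$$

and the second phase minimizes the value obtained. Without convexity, both phases deliver only local solutions.

Let $\hat z=(\hat x,\hat y)\in M$. A *branch* at $\hat z$ is a map $y\mapsto\hat x(y)\in M(y)$ with $\hat x(\hat y)=\hat x$ which is continuous at $\hat y$. Its domain $N\subset N_0$ must contain the $y$-component of every point of $M$ close to $\hat z$. Put $\hat\phi(y)=f(\hat x(y),y)$. We call $\hat z$ an *iterated local minimum* if, for some branch consisting of local minima of the problems $(P_y)$, the point $\hat y$ is a local minimum of $\hat\phi$ on $N$. The following question is due to Jongen, Möbert and Tammer [9].

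*Problem B.* When is an iterated local minimum a local minimum of (P)?

A polynomial example in [9] shows that some hypothesis is needed. Theorem 3.1 of [9] gives a positive answer if $\hat x$ satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ) for $(P_{\hat y})$ and is strongly stable in Kojima's sense [11]. Theorem 3.2 of [9] assumes, in addition, linear independence of the active gradients (LICQ) and a second-order condition in the second phase. It then derives the strong second-order sufficient condition (SSOSC) for (P). The linear algebra behind it was developed further in [8].

The underlying stability theory has grown considerably; see [4], [10] and, most recently, Benko and Rockafellar [3]. Their results on unique continuous local solutions assume a qualification which for nonlinear programs is MFCQ. Weaker qualifications are used in [6], but there the constraints are not perturbed. Recent work on branches in two-stage and bilevel problems relies on nondegenerate subproblems [7], [13], while [2] compares local minima when the inner minimization is global. We know of no earlier result which identifies the hypothesis that Problem B requires.

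MFCQ is a real restriction here, as it typically fails on the boundary of the domain of the second phase.

EXAMPLE. Minimize $x+2y$ subject to $x-y\le0$ and $-x-y\le0$. Then $N=[0,\infty)$, $\hat x(y)=-y$ and $\hat\phi(y)=y$. At the solution $(0,0)$ the first phase violates MFCQ, and this persists under all small $C^2$ perturbations.

Given a program (Q) in the variable $x$ and a feasible point $\hat x$, call (P) an *embedding* of (Q) if $\hat y\in N_0$ and the data of $(P_{\hat y})$ coincide with those of (Q) near $\hat x$. Our results are as follows.

* Problem B has a positive answer in every embedding of a given local minimum if and only if condition (F\*) below holds (Theorem 2.1). No constraint qualification is assumed. Under MFCQ the condition is strong stability, so the hypothesis of [9] is then also necessary (Corollary 2.1).
* Quadratic growth passes from the second phase to (P) under a condition (G) which is weaker than strong stability. Under LICQ it passes in every embedding only if (G) holds (Theorem 3.1). We also remove LICQ from Theorem 3.2 of [9] and prove the converse (Theorem 3.2).
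* Suppose there are no equality constraints. Add affine functions to the data and a multiple of $|x|^2$ to $f$. For almost all coefficients, Problem B has a positive answer for every continuous branch (Theorem 4.1).

The main work is the necessity part of Theorem 2.1.

## 2. Local minima: The exact condition

We omit the constraints which are inactive at $\hat z$, and put

$$K=\{0\}\cup I\cup J,\qquad c_0=f-f(\hat z),\quad c_i=h_i,\quad c_j=g_j,\qquad a_k=D_xc_k(\hat z).$$

A *multiplier* of $(P_y)$ at $x\in M(y)$ is a vector $\mu\in\mathbb R^K\setminus\{0\}$ such that

$$\mu_k\ge0\ \ (k\notin I),\qquad \mu_jc_j(x,y)=0\ \ (j\in J),\qquad D_xL_\mu(x,y)=0,$$

where $L_\mu=\sum_k\mu_kc_k$. If one exists, $x$ is a *Fritz John point*. Let $\Lambda$ be the set of multipliers of $(P_{\hat y})$ at $\hat x$. For $\mu\in\Lambda$ and $S\subset K$ define

$$q_\mu(d)=d^\top D_x^2L_\mu(\hat z)d,\qquad T(S)=\{d\mid a_kd=0,\ k\in S\},$$

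$$S(\mu)=I\cup\{k\mid\mu_k>0\},\qquad T_\mu=T(S(\mu)).$$

We write $q\succ0$ for positive definiteness and $q\succeq0$ for positive semidefiniteness. Both hold trivially on $\{0\}$. Codimensions are taken in $\mathbb R^n$.

Following Arutyunov [1], let $\Lambda^*$ consist of those $\mu\in\Lambda$ for which there is a subspace $E$ with

$$E\subset T(K),\qquad \operatorname{codim}E\le|K|-1,\qquad q_\mu\succeq0\text{ on }E.\tag{2.1}$$

We use two conditions:

$$q_\mu\succ0\text{ on }T_\mu\text{ for every }\mu\in\Lambda,\tag{F}$$

$$q_\mu\succ0\text{ on }T_\mu\text{ for every }\mu\in\Lambda^*.\tag{F*}$$

Both hold in the Example, where every $T_\mu$ is $\{0\}$.

REMARK 2.1. Under MFCQ every multiplier has $\mu_0>0$, and (F) is the SSOSC for all Kuhn-Tucker multipliers. By Kojima's theorem ([11]; see also [10]), a local minimum satisfying MFCQ is strongly stable if and only if (F) holds.

Part (a) of the next lemma is a form of Arutyunov's necessary condition [1]. We include a proof by the penalty method of [14].

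LEMMA 2.1. (a) *If $\hat x$ is a local minimum of $(P_{\hat y})$, then $\Lambda^*\neq\emptyset$.*

(b) *Let $(x_\nu,y_\nu)\to\hat z$. Let $\mu^\nu$ belong to the set $\Lambda^*$ formed for $(P_{y_\nu})$ at $x_\nu$, extended by zeros on the constraints inactive there. If $\mu^\nu\to\mu\ne0$, then $\mu\in\Lambda^*$.*

PROOF. (a) Take $\hat x=0$ and suppress $\hat y$. On a closed ball in which $0$ is optimal, let $x_\nu$ minimize the $C^2$ function

$$c_0+|x|^4+\nu\sum_{i\in I}c_i^2+\nu\sum_{j\in J}\max(c_j,0)^3.$$

Every cluster point of $(x_\nu)$ is feasible and satisfies $c_0+|x|^4\le0$. Hence $x_\nu\to0$.

Put $v_0=1$, $v_i=2\nu c_i(x_\nu)$ and $v_j=3\nu\max(c_j(x_\nu),0)^2$. Let $E_\nu$ be the common kernel of the $Dc_k(x_\nu)$, $k\neq0$. The conditions for an unconstrained minimum give

$$\sum_k v_kDc_k(x_\nu)=o(1),\qquad \sum_k v_kD^2c_k(x_\nu)+o(1)\succeq0\ \text{ on }E_\nu .$$

In particular, $Dc_0(x_\nu)$ restricted to $E_\nu$ tends to zero. Along a subsequence, $v/|v|\to\mu$ and $E_\nu\to E$. Then $\mu\in\Lambda$ and (2.1) holds.

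(b) Intersect the subspace belonging to $\mu^\nu$ with the kernels of $D_xc_k(x_\nu,y_\nu)$ for the constraints inactive at $x_\nu$. The result has codimension at most $|K|-1$. A subsequential limit of these subspaces satisfies (2.1). ■

The next estimate is known under MFCQ as uniform second-order growth (cf. [4]). The usual sequential argument turns out to need no qualification.

LEMMA 2.2. *Under* (F\*) *there are $\gamma>0$ and neighborhoods $V$ of $\hat x$ and $Y$ of $\hat y$ such that*

$$f(x',y)\ge f(x,y)+\gamma|x'-x|^2\tag{2.2}$$

*whenever $y\in Y$, $x,x'\in M(y)\cap V$ and $x$ is a local minimum of $(P_y)$. Under* (F), *the point $x$ may be any Fritz John point.*

PROOF. Otherwise (2.2) fails with $\gamma=1/\nu$ at points $x_\nu,x'_\nu\to\hat x$, $y_\nu\to\hat y$. Put $t=|x'_\nu-x_\nu|>0$ and choose unit multipliers $\mu^\nu$ at $x_\nu$. We may assume $(x'_\nu-x_\nu)/t\to d$ and $\mu^\nu\to\mu\in\Lambda$. For local minima, Lemma 2.1 allows a choice with $\mu\in\Lambda^*$.

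Let $\Delta_k=c_k(x'_\nu,y_\nu)-c_k(x_\nu,y_\nu)$. Then $\Delta_i=0$ for $i\in I$, $\mu_j^\nu\Delta_j\le0$ for $j\in J$, and $\Delta_0\le t^2/\nu$. Taylor's formula gives

$$\sum_k\mu^\nu_k\Delta_k=\tfrac12t^2q_\mu(d)+o(t^2).\tag{2.3}$$

Thus $q_\mu(d)\le0$. Each summand is at most $t^2/\nu$ and the sum is $O(t^2)$, so each summand is $O(t^2)$. Therefore $a_kd=\lim\Delta_k/t=0$ for $k\in S(\mu)$. So $d$ is a unit vector in $T_\mu$, a contradiction. ■

With $x_\nu=\hat x$, $y_\nu=\hat y$ and a fixed multiplier, this proof gives a classical fact: if $q_\mu\succ0$ on $T_\mu$ for one $\mu\in\Lambda$, then $\hat x$ is a strict local minimum. In that case we say that $\hat x$ *passes the second-order test*.

We now prepare the converse. Let (Q) have data $c=(c_k)_{k\in K}$ of class $C^m$, $2\le m\le\infty$, near a closed ball $B$ centered at $\hat x=0$, with $c(0)=0$. For functions, "small" refers to the topology of $C^m(B)$.

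LEMMA 2.3. *Suppose that* (F\*) *fails. Then there are arbitrarily small $b',b''\in C^m(B)^K$, together with a point $x^*$ arbitrarily close to $0$, such that the data $c^s=c+sb'+s^2b''$ have the following properties.*

(i) *For $0<s\le1$ the origin is feasible, satisfies $c_0^s(0)=0$ and passes the second-order test.*

(ii) *The point $x^*$ is feasible for $c^1$, and $c_0^1(x^*)<0$.*

*If $m\ge3$, the components of $b',b''$ are linear combinations of the $c_k$ and of polynomials of degree at most four.*

PROOF. Fix $\mu\in\Lambda^*$ such that $q=q_\mu$ is not positive definite on $T_\mu$. Write $L=L_\mu$.

*Step 1: A minimal set of constraints.* Call a set $S$ with $S(\mu)\cup\{0\}\subset S\subset K$ *admissible* if (2.1) holds for some $E$ with $S$ in place of $K$. The set $K$ is admissible. Fix a minimal admissible $S$ and a corresponding $E$. There are $j\in S\setminus I$ and a unit vector $d$ with

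$$q(d)\le0,\qquad a_kd=0\ \ (k\in S\setminus\{j\}),\qquad a_jd\le0,\qquad \mu_j=0\text{ if }a_jd<0.\tag{2.4}$$

Indeed, if $S=S(\mu)\cup\{0\}$, take $j=0$ and $d\in T_\mu$ with $q(d)\le0$. Otherwise take $j\in S\setminus(S(\mu)\cup\{0\})$. Since $\mu$ is a linear dependence among the $a_k$, $k\in S\setminus\{j\}$, the space $T(S\setminus\{j\})$ has codimension at most $|S|-2$. By minimality it contains a unit vector $d$ with $q(d)<0$. In both cases, change the sign of $d$ if necessary.

If $a_jd=0$, reset $j=0$. If $d\in E$ and $\operatorname{codim}E<|S|-1$, replace $E$ by its intersection with the hyperplane orthogonal to $d$. Thus either $d\notin E$, or $d\in E$ and $\operatorname{codim}E=|S|-1$.

Choose an index $e$ with $\mu_e\ne0$, taking $e=0$ if $\mu_0>0$. Put $S'=S\setminus\{e\}$. Let $E^\perp$ be the space of row vectors vanishing on $E$.

*Step 2: The form of the perturbation.* We shall choose small functions $b_*$ and $b_k$, and small numbers $\rho_k$, for $k\in S'$. Here $\rho_k=0$ for $k\in I$, and $\rho_k>0$ otherwise. Put

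$$c_k^s=c_k+sb_k,\qquad\mu_k^s=\mu_k+s\rho_k\quad(k\in S'),\qquad\mu_e^s=\mu_e,$$

and define $c_e^s$ by

$$\sum_{k\in S}\mu_k^sc_k^s=L+sb_*.\tag{2.5}$$

Then $c_e^s-c_e$ is a polynomial in $s$ of degree at most two, with small coefficients and no constant term. We require three properties.

(A) $b_k(0)=0$ for $k\in S'$, $b_*(0)=0$, $Db_*(0)=0$, and $D^2b_*(0)\succ0$ on $E$.

(B) For $0<s\le1$, the rows $Dc^s_k(0)$, $k\in S'$, span $E^\perp$.

(C) At a point $x^*\ne0$ close to $0$, we have $\theta:=(L+b_*)(x^*)\le0$ and $c_k^1(x^*)=0$ for $k\in S'\setminus\{j\}$. If $j\in S'$, then also $\mu_j^1c_j^1(x^*)=\theta$.

These properties suffice. By (A) and (2.5), $\mu^s$ is a multiplier at $0$ with $S(\mu^s)=S$. By (B), its subspace $T_{\mu^s}$ is $E$. There its Hessian form is the sum of $q\succeq0$ and a positive definite form. By (C) and (2.5), $c_k^1(x^*)=0$ for $k\in S\setminus\{j\}$, and $c_j^1(x^*)\le0$.

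For $k\in K\setminus S$, put $c_k^s=c_k-s|c_k(x^*)|$. Finally subtract $s\xi|x|^4$ from $c_0^s$, with $\xi>0$ small. Neither change affects the second-order test, so (i) and (ii) follow.

In checking (B) we use the following observation.

(∗) If vectors $w_k$ span a space $W$ and $a_k'\in W$, then the vectors $a'_k+\tau w_k$ span $W$ for all sufficiently small $\tau>0$.

This holds because a suitable minor is a polynomial in $\tau$ with nonzero leading coefficient.

*Step 3: The case $d\notin E$.* Choose $\ell\in E^\perp$ with $\ell d=1$. If $a_jd<0$, take $\ell=a_j/(a_jd)$. Let $W=\{w\in E^\perp\mid wd=0\}$. Then $E^\perp=W\oplus\mathbb R\ell$ and $\dim W\le|S'|-1$. Moreover, $a_k\in W$ for every $k\in S$ with $a_kd=0$.

Fix a small $\eta>0$ and put

$$b_*(x)=\eta\big(|x|^2-2(\ell x)^2\big),\qquad x^*=td.$$

For small $t>0$ we get $\theta=t^2(\tfrac12q(d)-\eta+o(1))<0$.

As a first choice let $b_k(x)=\beta_k\ell x$. For $k\in S'\setminus\{j\}$ take

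$$\beta_k=-c_k(td)/t=O(t).$$

If $j\in S'$, then $\mu_j=0$. In this case take $\beta_j=0$ if $a_jd<0$, and $\beta_j=-\sqrt t$ if $a_jd=0$. Then $c_j^1(td)$ is negative, of exact order $t$ or $t^{3/2}$ respectively. So

$$\rho_j=\theta/c_j^1(td)$$

is positive and $O(\sqrt t)$. The remaining $\rho_k$, $k\notin I$, are arbitrary small positive numbers. Now (A) and (C) hold.

If $j\in S'$, put $k_1=j$. Otherwise $j=e$, and we choose $k_1\in S'$ with $\beta_{k_1}\ne0$. If all $\beta_k$ vanish, we first add a small nonzero multiple of $\ell x\,(t-\ell x)$ to one $b_k$. This leaves its values at $0$ and $td$ unchanged, and we redefine $\beta_k$ by $Db_k(0)=\beta_k\ell$.

Choose vectors $w_k\in W$, $k\in S'\setminus\{k_1\}$, which span $W$, and put $w_{k_1}=0$. Add $\sigma w_kx$ to $b_k$, with $\sigma>0$ small. This preserves (A) and (C), and

$$Dc_k^s(0)=a_k+s\beta_k\ell+s\sigma w_k .$$

If $a_jd<0$, row $k_1$ is a nonzero multiple of $\ell$. Modulo $\ell$, the other rows are $a_k+s\sigma w_k$.

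If $a_jd=0$, then $\beta_{k_1}\ne0$ and row $k_1$ lies outside $W$. Subtracting $\beta_k/\beta_{k_1}$ times this row from row $k$ leaves $a'_k+s\sigma w_k$, where $a_k'\in W$ does not depend on $s$ or $\sigma$.

In both cases (∗) gives (B) for small $\sigma$.

*Step 4: The case $d\in E$, $\operatorname{codim}E=|S'|$.* Here $q(d)=0$. Let $w_k$, $k\in S'$, be a basis of $E^\perp$, and put $b_k(x)=\sigma w_kx$. Fix $\sigma>0$ so small that (B) holds by (∗). The $\rho_k$, $k\notin I$, are arbitrary small positive numbers.

The equations $c_k^1=0$, $k\in S'$, define near $0$ a $C^m$ manifold with tangent space $E$. Choose a $C^m$ curve $\zeta$ in it with $\zeta(0)=0$ and $\zeta'(0)=d$. Then $L(\zeta(t))=o(t^2)$.

Fix a small $\delta>0$. We choose a function $b^0$ whose derivatives of order at most two vanish at $0$.

* If $m\ge3$, then $L(\zeta(t))=\kappa t^3+o(t^3)$ for some $\kappa$. Choose the sign of $t$ so that $\kappa t^3\le0$, and put $b^0(x)=-\delta\operatorname{sign}(t)(d^\top x)^3$.
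* If $m=2$, take $t>0$ and $b^0(x)=-\delta t^2\chi(x/t)$. Here $\chi$ is smooth, has compact support, vanishes near $0$ and equals $1$ near $d$. The $C^2$ norm of $b^0$ is $O(\delta)$, uniformly for $t\le1$.

In both cases, for small $|t|>0$ and $x^*=\zeta(t)$, the number

$$\eta=-(L+b^0)(x^*)/|x^*|^2$$

is positive and at most $2\delta$. With $b_*=b^0+\eta|x|^2$ we obtain (A) and $\theta=0$. Since $c_k^1(x^*)=0$ for all $k\in S'$, (C) holds as well. ■

We can now give the answer to Problem B.

THEOREM 2.1. *Let $\hat x$ be a local minimum of a program* (Q) *with data of class $C^m$, where $2\le m\le\infty$ or $m=\omega$ (real analytic). The following statements are equivalent.*

(a) *Condition* (F\*) *holds at $\hat x$.*

(b) *In every $C^2$ embedding of* (Q), *the point $\hat z$ is a local minimum of* (P) *whenever it is an iterated local minimum.*

(c) *There is no $C^m$ embedding with all of the following properties:*

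* *$y$ is unconstrained and ranges over an open interval;*
* *$\hat x$ is a strict local minimum of $(P_y)$ for every $y\neq\hat y$;*
* *$\hat y$ is a strict local minimum of $f(\hat x,\cdot)$;*
* *$\hat z$ is not a local minimum of* (P).

*If* (F) *holds, then* (b) *remains true for branches of Fritz John points.*

PROOF. (a)⇒(b). Let $(x,y)\in M$ be close to $\hat z$. Then $y\in N$ and $\hat x(y)\in V$, so Lemma 2.2 gives

$$f(x,y)\ge\hat\phi(y)+\gamma|x-\hat x(y)|^2\ge f(\hat z).$$

The last assertion of the theorem follows in the same way.

(b)⇒(c). Apply (b) to the constant branch.

(c)⇒(a). Suppose that (F\*) fails. We construct an embedding as in (c), with $\hat z=0$.

First let $m\le\infty$. Choose smooth functions $s_\nu:\mathbb R\to[0,1]$ with compact support in $(1/(\nu+1),1/\nu)$, and points $y_\nu$ with $s_\nu(y_\nu)=1$. By Lemma 2.3 choose $b'_\nu$, $b''_\nu$ and $x_\nu^*$ such that $|x_\nu^*|<1/\nu$ and the $\nu$th term of the series

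$$c(x,y)=c(x)+\sum_\nu\big(s_\nu(y)b'_\nu(x)+s_\nu(y)^2b''_\nu(x)\big)$$

has $C^{\min(m,\nu)}$ norm at most $2^{-\nu}$. This defines a $C^m$ embedding.

For each $y$, the data are either those of (Q) or one of the families $c^s$ of Lemma 2.3. Hence $0$ is a local minimum for every $y$, with value $0$. The points $(x_\nu^*,y_\nu)$ are feasible, tend to $0$ and have negative values.

Choose a smooth function $\psi$ with $\psi(0)=0$, $\psi>0$ elsewhere, and

$$\psi(y_\nu)(1+|x_\nu^*|^2)<|c_0(x_\nu^*,y_\nu)|\quad\text{for all }\nu.$$

Adding $\psi(y)(1+|x|^2)$ to the objective gives the required embedding.

Now let $m=\omega$. Let $\mathcal V$ be the finite-dimensional space spanned by the $c_k$ and the polynomials of degree at most four. Let $\Sigma\subset\mathcal V^K\times\mathbb R^n$ consist of the pairs $(b,x^*)$ with two properties:

* for the data $c+b$, the origin is feasible, has value $0$ and passes the second-order test;
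* for the same data, $x^*$ is feasible and has negative value.

The first property depends only on derivatives of order at most two at $0$. By the Tarski-Seidenberg theorem it is semialgebraic in $b$. The second is given by analytic equations and inequalities. So $\Sigma$ is semianalytic, and by Lemma 2.3 its closure contains $(0,0)$.

The curve selection lemma [12] states that a point in the closure of a semianalytic set is the initial point of an analytic curve which lies in the set for all small positive parameter values. Let $(b(\tau),x^*(\tau))$ be such a curve for $\Sigma$ and $(0,0)$.

The value of $x^*(\tau)$ for the data $c+b(\tau)$ is analytic in $\tau$ and negative for $\tau>0$. Hence it is less than $-2\tau^l$ for some integer $l\ge1$ and all small $\tau>0$. The data $c+b(y^2)$, with $y^{2l}(1+|x|^2)$ added to the objective, form the required embedding. ■

COROLLARY 2.1. *At a local minimum,* (F\*) *is equivalent to* (F) *unless $\Lambda\cup\{0\}$ is a line. In particular, they are equivalent if the $a_i$, $i\in I$, are linearly independent. Under MFCQ, statement* (b) *of Theorem 2.1 holds if and only if $\hat x$ is strongly stable.*

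PROOF. Assume (F\*). By Lemma 2.1, $\Lambda^*$ is nonempty and closed in $\Lambda$. If $\mu\in\Lambda^*$, then $q_\mu\succ0$ on $T(K)\subset T_\mu$, and the same holds on $T(K)$ for nearby multipliers. Since $\operatorname{codim}T(K)\le|K|-1$, these multipliers satisfy (2.1). So $\Lambda^*$ is also open in $\Lambda$.

The set $\Lambda\cup\{0\}$ is a convex cone. Hence $\Lambda$ is connected, and $\Lambda^*=\Lambda$, unless this cone is a line. In that case every multiplier is supported in $I$, so the $a_i$ are dependent. The last assertion follows from Remark 2.1. ■

REMARK 2.2. The exception does occur. Minimize $x_1$ subject to $|x|^2=0$ in $\mathbb R^n$, $n\ge2$. The multipliers are $(0,\lambda)$ with $\lambda\ne0$, and only those with $\lambda>0$ belong to $\Lambda^*$. Thus (F\*) holds and (F) fails.

REMARK 2.3. By Remark 2.1, Theorem 2.1 contains Theorem 3.1 of [9]. Necessity refers to the class of all embeddings. An individual problem, such as $f=x^4+y^2$, may behave well although (F\*) fails.

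## 3. Second-order conditions: Iterated quadratic growth

A function has *quadratic growth* at a point of a set if, nearby on that set, it exceeds its value at the point by at least a positive multiple of the squared distance. If the second phase has this property, less is needed from the first. Let

$$\Gamma=\{d\mid a_id=0\ (i\in I),\quad a_kd\le0\ (k\in K\setminus I)\}$$

be the critical cone, and consider the following condition.

**(G)** For every $\mu\in\Lambda$ we have $q_\mu>0$ on $\Gamma\setminus\{0\}$ and $q_\mu\succeq0$ on $T_\mu$. If $\mu_0=0$, then $q_\mu\succ0$ on $T_\mu$.

Since $\Gamma\subset T_\mu$, (F) implies (G). The converse fails for $(x_1+x_2)^2$ on $\mathbb R^2_+$, where the origin satisfies (G) and LICQ but is not strongly stable.

THEOREM 3.1. (a) *Assume* (G), *and let $\hat x(\cdot)$ be a branch of Fritz John points at $\hat z$. If $\hat\phi$ has quadratic growth at $\hat y$ on $N$, then $f$ has quadratic growth at $\hat z$ on $M$.*

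(b) *Let $\hat x$ be a local minimum of a $C^2$ program* (Q) *at which LICQ holds and* (G) *fails. Then there is a $C^2$ embedding, with $\hat y=0$ and $N_0=[0,\infty)$, in which $\hat x(y)\equiv\hat x$ is a branch of local minima with $\hat\phi(y)=\hat\phi(0)+y^2$, but $f$ does not have quadratic growth at $\hat z$ on $M$.*

PROOF. Take $\hat z=0$ and $f(0)=0$.

(a) Suppose that $z_\nu=(x_\nu,y_\nu)\in M\setminus\{0\}$ tends to $0$ and $f(z_\nu)\le o(|z_\nu|^2)$. Put $u_\nu=\hat x(y_\nu)$ and $r=\max(|x_\nu|,|u_\nu|,|y_\nu|)$.

For $\varepsilon>0$, consider the objective $f(x,y)+\varepsilon|x-u|^2$ with parameter $(y,u)$. At the origin it has the same multipliers as $f$, with the forms $q_\mu+2\varepsilon\mu_0|\cdot|^2$. So it satisfies (F). Moreover, $u_\nu$ is a Fritz John point for the parameter $(y_\nu,u_\nu)$. Lemma 2.2 gives

$$\hat\phi(y_\nu)\le f(z_\nu)+\varepsilon|x_\nu-u_\nu|^2\quad\text{for large }\nu.$$

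Since $\varepsilon$ is arbitrary and $\hat\phi$ has quadratic growth, it follows that

$$\hat\phi(y_\nu)=o(r^2),\qquad y_\nu=o(r).$$

We may therefore assume $(x_\nu,u_\nu)/r\to(d',d'')\ne0$. Both $d'$ and $d''$ lie in $\Gamma$, and $a_0d''=0$.

Choose unit multipliers $\mu^\nu$ at $u_\nu$. We may assume that they have a fixed support and converge to $\mu\in\Lambda$. For $k\ne0$ in this support, $c_k(u_\nu,y_\nu)=0$, and hence $a_kd''=0$. As in Robinson's upper Lipschitz estimate [15], we obtain

$$0=r^{-1}\sum_k\mu_k^\nu D_xc_k(u_\nu,y_\nu)d''\longrightarrow q_\mu(d'').$$

By (G), $d''=0$, and so $d'\ne0$. Taylor's formula at $u_\nu$ now yields

$$\tfrac12r^2q_\mu(d')+o(r^2)=L_{\mu^\nu}(x_\nu,y_\nu)-L_{\mu^\nu}(u_\nu,y_\nu)\le\mu_0^\nu\big(f(z_\nu)-\hat\phi(y_\nu)\big)\le o(r^2).$$

This contradicts (G).

(b) Let $\mu$ be the unique multiplier with $\mu_0=1$, and put $q=q_\mu$. By LICQ, for each $d$ there is a $C^2$ curve $\zeta$ with $\zeta(0)=0$, $\zeta'(0)=d$ and $c_k(\zeta(t))=ta_kd$ for all $k\ne0$. If $d\in T_\mu$, then

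$$c_0(\zeta(t))=L_\mu(\zeta(t))=\tfrac12t^2q(d)+o(t^2).\tag{3.1}$$

If $q(d)\le0$ for some $d\in\Gamma\setminus\{0\}$, then (Q) itself lacks quadratic growth by (3.1). The objective $c_0(x)+y^2$, with unchanged constraints, proves the claim.

Otherwise $q\succeq0$ holds on $T(K)\subset\Gamma$ but not on $T_\mu$. Choose a minimal $S\supset S(\mu)$ with $q\succeq0$ on $T(S)$, and let $j\in S\setminus S(\mu)$. There is $d\in T(S\setminus\{j\})$ with $q(d)<0$. Necessarily $a_jd\neq0$, and we may assume $a_jd<0$. Fix $R>0$ with

$$\tfrac12R^2q(d)+R|a_jd|+1<0,$$

and fix $R'>R\max_k|a_kd|$. Replace $c_k$ by $c_k-R'y$ for $k\notin S$, and put

$$f(x,y)=c_0(x)+y\Big(|x|^2-\sum_{k\in S\setminus S(\mu)}c_k(x)\Big)+y^2 .$$

For $y>0$, give the constraints in $S\setminus S(\mu)$ the multiplier $y$, and keep the other components of $\mu$. The Lagrangian becomes $L_\mu+y|x|^2+y^2$. Its Hessian in $x$ is positive definite on $T(S)$, so the origin passes the second-order test. Its value is $y^2$.

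On the other hand, $(\zeta(Ry),y)$ is feasible for small $y>0$. By (3.1) its value is

$$y^2\big(\tfrac12R^2q(d)+R|a_jd|+1+o(1)\big)<0 .$$

So $\hat z$ is not even a local minimum. ■

We do not claim that (G) is necessary when LICQ fails.

We turn to the SSOSC for (P). The marginal function $\phi^+$ used in [9] is constructed with the help of LICQ, but an augmented Lagrangian can take its place. This step uses only standard tools. One is Finsler's lemma: a quadratic form is positive definite on the kernel of a linear map $G$ if and only if it becomes positive definite after adding $r|G\cdot|^2$ for large $r$.

Let $\mu\in\Lambda$ satisfy $q_\mu\succ0$ on $T_\mu$, and put

$$\Psi_r=L_\mu+\frac r2\sum_{k\in S(\mu)\setminus\{0\}}c_k^2 .$$

The space $T_\mu$ is already the common kernel of the $a_k$ with $k\in S(\mu)\setminus\{0\}$. Hence $D_x^2\Psi_r(\hat z)\succ0$ for large $r$. For such $r$, the local minimal value $\phi_r(y)$ of $\Psi_r(\cdot,y)$ near $\hat x$ is a $C^2$ function, by the implicit function theorem.

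THEOREM 3.2. *Let $\mu$ be as above. Let $w$ be a vector of coefficients for the constraints defining $N_0$ which satisfies the sign and complementarity conditions at $\hat y$. The following statements are equivalent.*

(a) *For some large $r$, the SSOSC holds at $\hat y$ with multiplier $w$ for $\min\{\phi_r(y)\mid y\in N_0\}$.*

(b) *The pair $(\mu,w)$ is a Fritz John multiplier of* (P) *at $\hat z$. The Hessian $H$ of its Lagrangian is positive definite on the common kernel of the derivatives of all equality constraints and of all inequality constraints with positive multiplier.*

PROOF. The first-order conditions agree, because $D\phi_r(\hat y)=D_yL_\mu(\hat z)$. The matrix $D^2\phi_r(\hat y)$ is the Schur complement of $D_x^2\Psi_r(\hat z)$ in $D^2\Psi_r(\hat z)$.

Let $Z\subset\mathbb R^p$ be the subspace appearing in the SSOSC in (a). A symmetric block matrix is positive definite if and only if its leading block and the Schur complement are (cf. [5]). So the second-order part of (a) says that

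$$H+r\sum_{k\in S(\mu)\setminus\{0\}}Dc_k(\hat z)^\top Dc_k(\hat z)\succ0\quad\text{on }\mathbb R^n\times Z.$$

By Finsler's lemma, this holds for some large $r$ exactly when the second-order part of (b) holds. ■

REMARK 3.1. Under LICQ and with $\mu_0=1$, the matrices $D^2\phi_r(\hat y)$ increase to $D^2\phi^+(\hat y)$ as $r\to\infty$. Then (a) is the generalized SSOSC of [9], and the implication (a)⇒(b) is Theorem 3.2 there.

## 4. Almost all problems: Continuity suffices

In this section there are no equality constraints, and $N_0=\{y\mid g_j(y)\le0,\ j\in J_2\}$. The data are $C^2$ on the whole space. At any point under consideration, $K$ consists of $0$ and the active indices in $J$.

LEMMA 4.1. *Suppose that $\hat z$ is an iterated local minimum for a branch which is continuous on $N$. Then $\hat z$ is a Fritz John point of* (P).

PROOF. If not, Gordan's theorem gives a vector $v=(v_x,v_y)$ along which $f$ and all constraints active at $\hat z$ have negative derivative. This remains true near $\hat z$.

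For small $\tau>0$ and $0\le t\le\tau$, the point $\hat z+tv$ is feasible. So $y_t=\hat y+tv_y$ belongs to $N$, and $z_t=(\hat x(y_t),y_t)$ is continuous in $t$.

Fix $t\in(0,\tau]$. For $s<t$, the point $z_s+(t-s)v$ is feasible and has $y$-component $y_t$. It tends to $z_t$ as $s\uparrow t$. Since $\hat x(y_t)$ is a local minimum of $(P_{y_t})$,

$$\hat\phi(y_t)\le f(z_s+(t-s)v)<\hat\phi(y_s)$$

for $s<t$ close to $t$. Hence the continuous function $t\mapsto\hat\phi(y_t)$ attains its maximum on $[0,\tau]$ only at $0$. This contradicts the local minimality of $\hat y$. ■

Now add an affine function of $(x,y)$ to $f$ and to each $g_j$, $j\in J$. Add an affine function of $y$ to each $g_j$, $j\in J_2$, and add $\kappa|x|^2$ to $f$. Let $\alpha$ be the vector of all these coefficients, including $\kappa$, and call the resulting problem $(P^\alpha)$. The following argument is in the spirit of Spingarn and Rockafellar [16].

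THEOREM 4.1. *For Lebesgue almost every $\alpha$, each iterated local minimum of $(P^\alpha)$ belonging to a continuous branch satisfies* (F) *and is a local minimum of $(P^\alpha)$.*

PROOF. By Lemma 4.1 and Theorem 2.1, it suffices to prove the following for almost all $\alpha$. If $z=(x,y)$ is a Fritz John point of $(P^\alpha)$ and $x$ is a local minimum of the first phase, then (F) holds at $z$.

There are finitely many possible active sets. Fix them as $A\subset J$ and $A_2\subset J_2$, so that $K=\{0\}\cup A$. Let $(\mu,w)\in\mathbb R^K\times\mathbb R^{A_2}$ be a multiplier at $z$. Gradients below refer to the perturbed data.

Suppose first that $\mu=0$. Normalize one component of $w$ to $1$. The perturbation coefficients of the constraints in $A_2$ are then a $C^1$ function of $y$ and of the other $|A_2|-1$ multipliers and gradients. These are $|A_2|(p+1)-1$ variables for $|A_2|(p+1)$ coefficients. So this case occurs only for a null set of $\alpha$.

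Otherwise normalize $\mu_e=1$ for some $e\in K$. Regard the following quantities as free coordinates:

* the point $z$;
* the multipliers and the gradients at $z$ belonging to the indices in $(K\setminus\{e\})\cup A_2$;
* the number $\kappa$, the constant added to $f$, and the coefficients of the inactive constraints.

The stationarity equation determines the gradient of $c_e$. The gradients determine the linear coefficients, and the activity of the constraints determines their constant terms. So $\alpha$ is a $C^1$ function of these coordinates.

Apart from the coefficients of the inactive constraints, both $\alpha$ and the list of coordinates have

$$n+p+2+|A|(n+p+1)+|A_2|(p+1)$$

components. Hence null sets of coordinates are mapped to null sets of $\alpha$. Outside a null set of coordinates, the following statements hold.

1. All $\mu_k$, $k\in K$, are nonzero.
2. Any $\min(n,|A|)$ of the rows $a_k$, $k\in K$, are linearly independent. Indeed, the $a_k$ with $k\ne e$ are free, and $a_e=-\sum_{k\ne e}\mu_ka_k$.
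3. The form $q_\mu$ is nondegenerate on $T(K)$. Indeed, with the other coordinates fixed, $\kappa$ enters only through the term $2\mu_0\kappa|\cdot|^2$. So only finitely many values of $\kappa$ are excluded.

If $|A|\ge n$, statement 2 shows that every multiplier $\mu'$ of the first phase has more than $n$ nonzero components. Thus $T_{\mu'}=\{0\}$, and (F) holds.

If $|A|<n$, the multipliers of the first phase are the positive multiples of $\mu$. The space $T_\mu=T(K)$ has codimension $|K|-1$. Lemma 2.1(a) gives $q_\mu\succeq0$ on it, and statement 3 gives (F). ■

REMARK 4.1. Theorem 4.1 does not follow from the criterion of [9]. In the Example of §1, MFCQ fails at the solution for all sufficiently small $\alpha$.

REMARK 4.2. Lemma 4.1 is false with equality constraints. Take $f=x_1$ and

$$h=x_2^4-3x_1^3x_2^2+x_1^6-y.$$

For $y\ge0$ put $\hat x(y)=(y^{1/6},0)$. For $y<0$ put $\hat x(y)=(t,\sqrt{3t^3/2})$ with $t=(4|y|/5)^{1/6}$. This is a continuous branch of local minima with $\hat\phi\ge0=\hat\phi(0)$, yet (P) has no Fritz John point. We leave open whether Theorem 4.1 extends to equality constraints.
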